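# A Spectral KOO Method and the Minimax Boundaries for Weakly and Strongly Consistent Variable Selection in Normal Multivariate Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strong a predictor must be for consistent variable selection in multivariate linear regression with $n$ observations, $p$ responses and $k$ candidate predictors. We assume $p/n\to c\in(0,\infty)$ and $k/n\to\alpha\in(0,1]$, so the residual covariance matrix may be singular. The errors are normal, with an unknown covariance matrix whose eigenvalues are bounded away from zero and infinity and have a limiting distribution. The true model has at most $k^{\beta+o(1)}$ variables, where $\beta<1$. The answer depends on a signal index $\vartheta$, defined through a chi-square divergence between two limiting spectral laws. For every design of full rank, a new kick-one-out (KOO) method is consistent if $\sqrt\vartheta>1+\sqrt\beta$. With a larger threshold it is strongly consistent if $\sqrt\vartheta>\sqrt2+\sqrt{1+\beta}$. The method uses an upper bound on the true model size and, in general, a subset search. It needs no knowledge of the spectrum or of the signal directions. We prove matching lower bounds for all selection methods when the design is orthogonal, the limiting spectrum is regular and carries the signal, and the eigenvectors are unknown. Below the first boundary the minimax error probability tends to one. Above it we find the exact polynomial rate, and below the second boundary this rate is not summable.

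## 1. Introduction

Consider the multivariate linear regression model
$$
\mathbf Y=\mathbf X\Theta+\mathbf E\Sigma^{1/2}. \tag{1.1}
$$
Here $\mathbf Y$ is $n\times p$, the design $\mathbf X=(\mathbf x_1,\dots,\mathbf x_k)$ is $n\times k$, and both $\Theta=(\boldsymbol\theta_1,\dots,\boldsymbol\theta_k)'$ and $\Sigma$ are unknown. Put $\boldsymbol\omega=\{1,\dots,k\}$. The aim is to recover the true model $\mathbf j_*=\{j:\boldsymbol\theta_j\ne0\}$, whose size is $k_*$.

Let $\mathbf Q_{\mathbf j}$ be the projection onto the orthogonal complement of $\{\mathbf x_j:j\in\mathbf j\}$, and let $\mathbf a_j=\mathbf Q_{\boldsymbol\omega\setminus j}\mathbf x_j/\|\mathbf Q_{\boldsymbol\omega\setminus j}\mathbf x_j\|$. The KOO methods of Zhao, Krishnaiah and Bai (1986) and Nishii, Bai and Krishnaiah (1988) keep variable $j$ when
$$
\mathcal K_j=\mathbf a_j'\mathbf Y(\mathbf Y'\mathbf Q_{\boldsymbol\omega}\mathbf Y)^{-1}\mathbf Y'\mathbf a_j \tag{1.2}
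$$
is large. Their power depends on the strength
$$
\kappa_j=n^{-1}(\mathbf x_j'\mathbf Q_{\boldsymbol\omega\setminus j}\mathbf x_j)\,\boldsymbol\theta_j'\Sigma^{-1}\boldsymbol\theta_j .
$$

Bai, Fujikoshi and Hu (2018) studied this problem for $p/n\to c$, $k/n\to\alpha$, $\alpha+c<1$ and fixed $k_*$; see also Bai, Choi, Fujikoshi and Hu (2022). They described when the AIC, BIC, $C_p$ and their KOO versions are strongly consistent. They also showed that a suitable threshold on (1.2) succeeds whenever the true $\kappa_j$ have positive limits. Bai, Choi, Fujikoshi and Hu (2023) added a central limit theorem and allowed $k_*$ to diverge, still with $\alpha+c<1$.

The 2018 paper leaves the singular case open and suggests a ridge-type covariance estimator. Sufficient conditions for particular criteria with $p>n$ were given by Katayama and Imori (2014) and Oda (2020). All these results concern given methods. They do not say when consistent selection is possible at all, or which method should be used.

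Two other lines of work are close to this question. For known covariance, sharp selection boundaries were obtained by Ji and Jin (2012) for one response and by Butucea, Mammen, Ndaoud and Tsybakov (2023) for vector observations. The factor $1+\sqrt\beta$ and the form of our error exponent are familiar from that theory. For unknown covariance and a single hypothesis, Bai and Saranadasa (1996) and Chen, Paul, Prentice and Wang (2011) replaced the inverse in Hotelling's statistic by the identity and by a ridge inverse, respectively. Li, Aue and Paul (2020) allowed general spectral shrinkage, including sums of ridge terms. Robinson and Latimer (2025) found the best shrinker for a specified signal prior. These papers optimize within a class of tests at a fixed level.

The present paper makes three contributions.

- First, Section 3.1 introduces a *spectral KOO method*, defined for every $c$ and $\alpha$. Section 3.2 bounds its error for normal errors, a well-conditioned $\Sigma$ with a limiting spectrum, any design of full rank, and $k_*\le k^{\beta+o(1)}$ with $\beta<1$. It works at strengths of order $\sqrt{\log k/n}$.
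- Second, Section 3.3 shows that no method does better for orthogonal designs, when the limiting spectrum is regular and carries the signal. This holds even for methods that know the eigenvalues of $\Sigma$ and how the signal is divided among its eigenspaces. We obtain the exact exponent of the minimax error probability, and hence the boundaries for consistency and for summable errors. Adapting to the spectrum and to the signal directions therefore costs nothing.
- Third, Section 3.4 shows that (1.2) is inefficient, and that every single ridge statistic can be inefficient by an arbitrarily large factor.

Two difficulties are specific to selection. Other true variables contaminate the covariance estimate and may mask the variable under study. They also carry information about the eigenvectors of $\Sigma$, which a lower bound must control at polynomially small probabilities.

Section 2 gives the notation and assumptions, and Section 3 states the results. Section 4 derives the theorems from four lemmas. The two main lemmas are proved in Section 5. Section 6 is a discussion, and the Appendix proves the other two lemmas.

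## 2. Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean or spectral norm. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The constant $C$ may change from line to line. The matrices in (1.1) depend on $n$, and $\mathbf X$ is nonrandom.

- **(A1)** $k_*\le k^{\beta+o(1)}$ for some $\beta\in[0,1)$.
- **(A2)** The entries of $\mathbf E$ are independent $N(0,1)$. The eigenvalues of $\Sigma$ lie in a fixed interval $[\tau_-,\tau_+]\subset(0,\infty)$, and their empirical distribution converges weakly to $H$.
- **(A3)** $\mathbf X$ has rank $k$.
- **(A4)** $p/n\to c\in(0,\infty)$ and $k/n\to\alpha\in(0,1]$.

Let $(\tau_i,\mathbf u_i)$ be the eigenpairs of $\Sigma$. The *profile* of a true variable is the probability measure
$$
G_j=\frac1{\boldsymbol\theta_j'\Sigma^{-1}\boldsymbol\theta_j}\sum_{i=1}^p\frac{(\mathbf u_i'\boldsymbol\theta_j)^2}{\tau_i}\,\delta_{\tau_i}.
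$$
It records how $\kappa_j$ is divided among the eigenspaces of $\Sigma$.

By Silverstein and Bai (1995), the empirical spectral distribution of the $n\times n$ matrix $n^{-1}\mathbf E\Sigma\mathbf E'$ converges almost surely to a compactly supported law $F$ on $[0,\infty)$. Its Stieltjes transform $m(z)=\int(x-z)^{-1}dF(x)$ satisfies
$$
z=-\frac1{m(z)}+c\int\frac{\tau\,dH(\tau)}{1+\tau m(z)}. \tag{2.1}
$$

For $\tau\in[\tau_-,\tau_+]$ put $m_\tau=m/(1+\tau m)$. This function maps $\mathbb C^+$ into itself and behaves like $-1/z$ at infinity. It is analytic near infinity and near the negative half-line. It is therefore the Stieltjes transform of a probability measure $F_\tau$, and all these measures lie in one compact subset of $[0,\infty)$. For a profile $G$ define
$$
F_G=\int F_\tau\,dG(\tau),\qquad I(G)=I(c,H,G)=\int\Big(\frac{dF_G}{dF}-1\Big)^2dF, \tag{2.2}
$$
with $I(G)=\infty$ if the derivative does not exist. By duality in $L^2(F)$,
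$$
\sqrt{I(G)}=\sup\Big\{\int f\,d(F_G-F):\ f\text{ continuous},\ \operatorname{Var}_Ff=1\Big\}. \tag{2.3}
$$

Finally, put $\gamma_j=n\kappa_j^2/(4\log k)$. The *signal index* of a sequence of models is the infimum of $\gamma I(G)$ over all limit points $(\gamma,G)$ of the pairs $(\gamma_j,G_j)$, $j\in\mathbf j_*$, as $n\to\infty$. We allow $\gamma=\infty$ and set $0\cdot\infty=0$. If all true variables have strength $\kappa$ and limiting profile $G$, with $I(G)<\infty$, the index is
$$
\vartheta=\liminf_{n\to\infty}\frac{n\kappa^2I(G)}{4\log k}.
$$

## 3. Main results

### 3.1. A spectral KOO method

The method has an integer parameter $d\ge0$ and a threshold parameter $t\ge1$.

*Step 1: removal of masking.* Fix $j$. Let $\mathcal L_j$ be the family of $d$-dimensional subspaces spanned by $d$ columns of $(\mathbf I-\mathbf a_j\mathbf a_j')\mathbf X$. Write $\mathbf P_{\mathcal A}$ for the projection onto a subspace $\mathcal A$. Breaking ties in a fixed order, choose
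$$
\mathcal A_1=\arg\max_{\mathcal A\in\mathcal L_j}\|\mathbf P_{\mathcal A}\mathbf Y\|_F,\qquad
\mathcal A_2=\arg\min_{\mathcal A\in\mathcal L_j}\max_{\mathcal B\in\mathcal L_j}\|(\mathbf P_{\mathcal A+\mathcal B}-\mathbf P_{\mathcal A})\mathbf Y\|.
$$
Let $\Pi_j$ project onto the orthogonal complement of $\operatorname{span}(\mathbf a_j)+\mathcal A_1+\mathcal A_2$. When $d=0$, this is $\mathbf I-\mathbf a_j\mathbf a_j'$.

*Step 2: ridge statistics.* Let $l_n=\lceil\log\log n\rceil$, $\rho_l=1+1/l$ and $f_l(x)=1/(x+\rho_l)$. For $l\le l_n$ put
$$
q_{jl}=\mathbf a_j'\mathbf Y(\mathbf Y'\Pi_j\mathbf Y+n\rho_l\mathbf I)^{-1}\mathbf Y'\mathbf a_j,\qquad
\hat m_{jl}=\frac{\operatorname{tr}\{\Pi_jf_l(n^{-1}\Pi_j\mathbf Y\mathbf Y'\Pi_j)\}}{\operatorname{tr}\Pi_j},
$$
$$
\Delta_{jl}=\frac1{\rho_l(1+q_{jl})}-\hat m_{jl}.
$$

*Step 3: selection.* Let $\widehat{\mathbf C}$ be the covariance matrix of $(f_1,\dots,f_{l_n})$ under the empirical spectral distribution of $n^{-1}\mathbf Y\mathbf Y'$. With $\Delta_j=(\Delta_{j1},\dots,\Delta_{jl_n})'$, define
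$$
T_j=\Big\{\frac n2\,\Delta_j'\Big(\widehat{\mathbf C}+\frac{\mathbf I}{\log n}\Big)^{-1}\Delta_j\Big\}^{1/2},\qquad
\hat{\mathbf j}_t=\big\{j:T_j>\sqrt{2t\log k}+(\log k)^{1/4}\big\}.
$$

When $d=0$, the first term of $\Delta_{jl}$ equals $\mathbf a_j'f_l(n^{-1}\mathbf Y\mathbf Y')\mathbf a_j$. Thus $T_j$ measures how unevenly $\mathbf a_j$ is spread over the eigenvectors of $\mathbf Y\mathbf Y'$. It is a smooth goodness-of-fit statistic in the sense of Neyman (1937), applied to an eigenvector distribution of the kind studied by Bai, Miao and Pan (2007).

### 3.2. Consistency of the spectral KOO method

Put $\Phi=n^{-1}\Sigma^{-1/2}\Theta'\mathbf X'\mathbf X\Theta\Sigma^{-1/2}$.

**Theorem 3.1.** *Assume (A1)–(A4). Suppose that, for some $\delta_0>0$, one of the following holds:*

*(a) $k_*\le d\le n^{1-\delta_0}$;*

*(b) $d=0$, $\|\Phi\|\to0$ and $\operatorname{tr}\Phi\le n^{1/2-\delta_0}$.*

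*Let the signal index be at least $\vartheta$, where $1\le t<\vartheta<\infty$. Then, for large $n$, the expected number of wrongly classified variables satisfies*
$$
\mathbb E|\hat{\mathbf j}_t\,\triangle\,\mathbf j_*|\le k^{1-t}e^{-(\log k)^{3/4}}+k^{\beta-(\sqrt\vartheta-\sqrt t)^2+o(1)}. \tag{3.1}
$$
*In particular:*

*(1) If $\sqrt\vartheta>1+\sqrt\beta$, then $P(\hat{\mathbf j}_1=\mathbf j_*)\to1$.*

*(2) If $\sqrt\vartheta>\sqrt2+\sqrt{1+\beta}$, then $\sum_nP(\hat{\mathbf j}_2\ne\mathbf j_*)<\infty$. Hence $\hat{\mathbf j}_2$ is strongly consistent, whatever the joint law of the samples for different $n$.*

The proof is given in Section 4.2.

**Remark 3.2.** Case (a) places no upper bound on the signals and no restriction on collinearity beyond (A3). Step 1 then examines up to $k^{2d}$ pairs of subspaces, which is polynomial only for bounded $d$. In case (b) there is no search, and one eigendecomposition of $\mathbf Y\mathbf Y'$ serves for all $j$.

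### 3.3. The minimax boundaries

Call $H$ *regular* if
$$
\inf_{\tau\in\operatorname{supp}H}\ \varrho^{-2}H([\tau-\varrho,\tau+\varrho])\to\infty\quad\text{as }\varrho\downarrow0 .
$$
Every finitely supported $H$ is regular. So is a density on finitely many intervals that is bounded below, or that vanishes only like a square root at the endpoints.

Given a covariance matrix $\Sigma_n$, a strength $\kappa_n$, a profile $G^{(n)}$ on the eigenvalues of $\Sigma_n$, and an integer $s$, let $\mathcal P_n$ be the set of all $(\Sigma,\Theta)$ such that:

- $\Sigma$ has the same eigenvalues as $\Sigma_n$, with the same multiplicities;
- $k_*\le s$;
- $\kappa_j=\kappa_n$ and $G_j=G^{(n)}$ for every $j\in\mathbf j_*$.

Define
$$
\mathrm{Err}_n=\inf_{\hat{\mathbf j}}\ \sup_{\mathcal P_n}P(\hat{\mathbf j}\ne\mathbf j_*).
$$
The infimum is over all selection methods, including randomized methods and methods that depend on $\mathcal P_n$.

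**Theorem 3.3.** *Assume (A3), (A4) and normal errors, and let the columns of $\mathbf X$ be orthogonal. Let $H$ be a regular law on $[\tau_-,\tau_+]$, let $G$ be a law on $\operatorname{supp}H$, and let*
$$
\frac{n\kappa_n^2}{4\log k}\to\gamma\in(0,\infty),\qquad s\ge1,\qquad\frac{\log s}{\log k}\to\beta\in[0,1).
$$
*Then $\vartheta=\gamma I(G)$ lies in $(0,\infty)$. There are matrices $\Sigma_n$ satisfying (A2) and profiles $G^{(n)}\to G$ for which the following hold.*

*(1) If $\sqrt\vartheta<1+\sqrt\beta$, then $\mathrm{Err}_n\to1$.*

*(2) If $\sqrt\vartheta\ge1+\sqrt\beta$, then*
$$
\mathrm{Err}_n=k^{-\mathcal E+o(1)},\qquad \mathcal E=\frac{(\vartheta+1-\beta)^2}{4\vartheta}-1 .
$$
*This rate is attained by $\hat{\mathbf j}_t$ with $t=1+\mathcal E$ and $d=s$.*

*If $H$ has finite support, the conclusions hold for every $\Sigma_n$ satisfying (A2) whose eigenvalues lie in $\operatorname{supp}H$, and for every $G^{(n)}\to G$.*

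The proof is given in Section 4.3.

**Remark 3.4.** In case (2), $\mathcal E>1$ exactly when $\sqrt\vartheta>\sqrt2+\sqrt{1+\beta}$. In the setting of Theorem 3.3, the critical strengths are therefore
$$
\kappa_{\rm weak}=2(1+\sqrt\beta)\sqrt{\frac{\log k}{nI(G)}},\qquad
\kappa_{\rm strong}=2\big(\sqrt2+\sqrt{1+\beta}\big)\sqrt{\frac{\log k}{nI(G)}} .
$$
Suppose that $\lim\kappa_n/\kappa_{\rm strong}<1$. Then every method has nonsummable error probabilities along some sequence in $\mathcal P_n$. If the samples for different $n$ are independent, the method almost surely errs infinitely often. For bounded $k_*$, the two boundaries differ by the factor $1+\sqrt2$.

**Remark 3.5.** Theorem 3.1 holds for every design, so the same boundaries are minimax over designs of full rank. Many methods, including the AIC, BIC, $C_p$ and (1.2), are unchanged by a rotation of the responses. For such methods the lower bounds hold with $\Sigma$ fixed at $\Sigma_n$.

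### 3.4. Comparison with other KOO methods

Expanding (2.1) at infinity shows that $F$ has variance $c\int\tau^2dH$, and that the mean of $F_\tau$ exceeds that of $F$ by $\tau$. If $c<1$, then $F(\{0\})=1-c$, whereas $F_\tau(\{0\})=0$ because $m_\tau(-\rho)\le1/\tau$ for $\rho>0$. Testing against $x$ and against the indicator of $\{0\}$ gives
$$
I(G)\ge\max\Big\{\frac{(\int\tau\,dG)^2}{c\int\tau^2dH},\ \frac{1-c}c\Big\}>0. \tag{3.2}
$$
For $\Sigma=\mathbf I$, equation (2.1) gives $dF_1/dF=x/c$, so $I=1/c$.

The squared standardized shift that governs Theorem 3.1 is $n\kappa^2I(G)/2$. When $\alpha+c<1$, the statistic (1.2) is a ratio $\chi_p^2(n\kappa)/\chi^2_{n-k-p+1}$ of independent variables. For $\kappa\to0$, its squared standardized shift has the same form, with $I(G)$ replaced by
$$
\frac{1-\alpha-c}{c(1-\alpha)}.
$$
This is strictly smaller than the bound (3.2), and it vanishes as $\alpha+c\uparrow1$.

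A single ridge does not repair the loss. For a function $f$, the corresponding constant is $I_f=\{\int f\,d(F_G-F)\}^2/\operatorname{Var}_Ff$. Put
$$
g_\rho(x)=\frac1{m(-\rho)(x+\rho)},\qquad\varphi_\rho(\tau)=\tau m_\tau(-\rho),\qquad b_{\rho\rho'}=c\int\varphi_\rho\varphi_{\rho'}\,dH .
$$
Subtracting (2.1) at $-\rho$ and $-\rho'$ gives the second of the identities
$$
\int g_\rho\,d(F_G-F)=-\int\varphi_\rho\,dG,\qquad\operatorname{Cov}_F(g_\rho,g_{\rho'})=\frac{b_{\rho\rho'}}{1-b_{\rho\rho'}} .
$$

Take $c<1$, $H=(1-a)\delta_1+a\delta_{\tau_0}$ and $G=\delta_{\tau_0}$, where $a,\tau_0\in(0,1)$. Since $\varphi_\rho$ is increasing, $I_{g_\rho}\le1/c$ for every $\rho>0$. Now choose $\rho,\rho'$ with $m(-\rho)=\tau_0^{-1/2}$ and $m(-\rho')=\tau_0^{-2}$. As $\tau_0\to0$, the shift of $g_\rho-g_{\rho'}$ tends to $1$ and its variance tends to $ca/\{(1-c)(1-c+ca)\}$. Hence
$$
\liminf_{\tau_0\to0}\frac{I(G)}{\sup_\rho I_{g_\rho}}\ge\frac{(1-c)^2}{a},
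$$
which is arbitrarily large for small $a$.

## 4. Proofs of Theorems 3.1 and 3.3

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$, uniformly in the indices involved. We use three standard facts (Vershynin, 2018).

- A $1$-Lipschitz function of a standard normal vector deviates from its mean by more than $y$ with probability at most $2e^{-y^2/C}$.
- (Hanson–Wright.) If $\boldsymbol\xi$ has independent standard normal entries, or independent random signs, then $|\boldsymbol\xi'\mathbf A\boldsymbol\xi-\operatorname{tr}\mathbf A|\le C(\|\mathbf A\|_F\sqrt y+\|\mathbf A\|y)$ with probability at least $1-2e^{-y}$.
- (Chevet.) A $d\times p$ matrix with independent $N(0,\Sigma)$ rows has expected norm at most $\sqrt{\operatorname{tr}\Sigma}+\sqrt{d\|\Sigma\|}$.

### 4.1. Preliminaries

**Lemma 4.1.** *Let $\mathbf v=\mathbf v_1,\dots,\mathbf v_k$ be distinct columns of an $n\times n$ Haar orthogonal matrix.*

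*(1) Uniformly over symmetric $\mathbf A$ with $\operatorname{tr}\mathbf A=0$ and $\|\mathbf A\|\le\log n$, and over $0\le\varepsilon\le n^{-1/2}\log n$,*
$$
\mathbb E\exp(n\varepsilon\,\mathbf v'\mathbf A\mathbf v/2)=\exp\{\varepsilon^2\|\mathbf A\|_F^2/4+o(1)\}. \tag{4.1}
$$
*If also $\|\mathbf A\|_F^2\le n$ and $0\le y\le\frac12\log n$, then*
$$
P\big(\sqrt{n/2}\,\mathbf v'\mathbf A\mathbf v\ge y\big)\le e^{-y^2/2+o(1)}. \tag{4.2}
$$

*(2) A subset of the unit sphere with uniform measure $q$ contains at least one of $\mathbf v_1,\dots,\mathbf v_k$ with probability at least $kq/(kq+2)$.*

Write $\mathbf M=\mathbf X\Theta$, $\mathbf Z=\mathbf E\Sigma^{1/2}$ and $\mathbf K^\circ=n^{-1}\mathbf Z\mathbf Z'$. The pure-noise version of $\Delta_{jl}$ is
$$
\Delta^\circ_{jl}=\mathbf a_j'f_l(\mathbf K^\circ)\mathbf a_j-n^{-1}\operatorname{tr}f_l(\mathbf K^\circ).
$$

**Lemma 4.2.** *Under the assumptions of Theorem 3.1, the following hold w.o.p.*

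*(1) For some $\delta>0$, all $j\notin\mathbf j_*$ and all $l\le l_n$, we have $\Delta_{jl}=\Delta_{jl}^\circ+O(n^{-1/2-\delta})$.*

*(2) Let $j=j_n\in\mathbf j_*$ and $(\gamma_j,G_j)\to(\gamma,G)$ along a subsequence. If $0<\gamma<\infty$, then for each fixed $l$,*
$$
\Delta_{jl}=\Delta_{jl}^\circ+\kappa_j\Big\{\int f_l\,d(F_G-F)+o(1)\Big\}.
$$
*If $\gamma=\infty$, then $\Delta_{j1}\le\Delta_{j1}^\circ-C^{-1}\min(\kappa_j,1)$.*

For $\varrho>0$, let $\mathcal H_\varrho$ be the set of pairs $(H,G)$ of laws on $[\tau_-,\tau_+]$ such that $\operatorname{supp}G\subset\operatorname{supp}H$ and
$$
H([\tau-\varrho,\tau+\varrho])\ge\frac{4\varrho^2}{c\tau_-^2}\qquad\text{for all }\tau\in\operatorname{supp}H .
$$

**Lemma 4.3.** *For $(H,G)\in\mathcal H_\varrho$, the function $r(z)=\int|1+\tau m(z)|^{-2}dG(\tau)$ has a bounded, uniformly continuous extension to the closed upper half-plane, and $dF_G=r\,dF$. Moreover, $I(c,H,G)$ is weakly continuous on $\mathcal H_\varrho$.*

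The last lemma concerns a prior on $\mathcal P_n$, in the case where $H$ has finite support containing all eigenvalues of $\Sigma_n$. Take $\Sigma_n$ diagonal. Index its eigenspaces by $b$, and let $p_b$ be their dimensions, each of order $n$. Put $\lambda=n\kappa_n$, and let $\lambda_b$ be $\lambda$ times the mass that $G^{(n)}$ gives to eigenspace $b$.

Let $\boldsymbol\nu_1,\dots,\boldsymbol\nu_k\in\mathbb R^p$ be independent. Their blocks are also independent, and block $b$ is uniform on the sphere of radius $\sqrt{\lambda_b}$. Let $\mathbf O$ be an independent $p\times p$ Haar matrix. For $S\subset\boldsymbol\omega$, let $P_S$ be the law under which
$$
\widetilde{\mathbf E}=\mathbf E+\sum_{j\in S}\mathbf a_j\boldsymbol\nu_j',\qquad\mathbf Y=\widetilde{\mathbf E}\Sigma_n^{1/2}\mathbf O. \tag{4.3}
$$

The design is orthogonal, so the vectors $\mathbf a_j=\mathbf x_j/\|\mathbf x_j\|$ are orthonormal. For $|S|\le s$, the law $P_S$ is a mixture of members of $\mathcal P_n$ with true model $S$. The conditional law of $\mathbf Y$ given $\widetilde{\mathbf E}$ depends only on $\mathbf K=n^{-1}\mathbf Y\mathbf Y'$, so $\mathbf K$ is sufficient for $S$.

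**Lemma 4.4.** *Assume the setting of Theorem 3.3 and (4.3), and let $|S|=s-1$. For $j\notin S$, let $L_j$ be the likelihood ratio of $\mathbf K$ under $P_{S\cup j}$ against $P_S$. Put $J(y)=(y+\vartheta)^2/(4\vartheta)$.*

*(1) If $\vartheta<1$, then $k^{-1}\mathbb E_S\max_{j\notin S}L_j\to0$.*

*(2) Fix $y>0$. Then $P_S(\max_{j\notin S}L_j>k^y)$ tends to one if $J(y)<1$, and it is at least $k^{1-J(y)-o(1)}$ otherwise.*

### 4.2. Proof of Theorem 3.1

The law of $\mathbf K^\circ$ is orthogonally invariant. Given its eigenvalues, any linear combination of the $\Delta_{jl}^\circ$ therefore has the form $\mathbf v'\mathbf A\mathbf v$, where $\mathbf v$ is uniform on the sphere and $\mathbf A$ is diagonal and traceless.

Define $\mathbf C^\circ$ like $\widehat{\mathbf C}$, but from $\mathbf K^\circ$. By interlacing, the two empirical spectral distribution functions differ by at most $2k_*/n$. Thus $\|\widehat{\mathbf C}-\mathbf C^\circ\|\le Cl_nk_*/n\le1/(2\log n)$ for large $n$.

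*Spurious variables.* Put $\mathbf C_1=\mathbf C^\circ+\mathbf I/(2\log n)$. By Lemma 4.2(1), w.o.p.
$$
T_j\le\sqrt{n/2}\,\|\mathbf C_1^{-1/2}\Delta_j^\circ\|+o(1).
$$
For a unit vector $\mathbf u$, write $\mathbf u'\mathbf C_1^{-1/2}\Delta_j^\circ=\mathbf v'\mathbf A\mathbf v$. Then $\|\mathbf A\|_F^2\le n$ and $\|\mathbf A\|\le(2l_n\log n)^{1/2}\le\log n$.

Apply (4.2) over a $(1/\log k)$-net of unit vectors, of size at most $(3\log k)^{l_n}=e^{O((\log\log n)^2)}$. For every $D$ we obtain
$$
P(j\in\hat{\mathbf j}_t)\le\exp\big\{-t\log k-(\sqrt{2t}-o(1))(\log k)^{3/4}\big\}+O(n^{-D}).
$$
Summing over $j$ gives the first term of (3.1).

*True variables.* Choose $j=j_n\in\mathbf j_*$ with the largest probability of omission. It suffices to consider subsequences on which $(\gamma_j,G_j)\to(\gamma,G)$. Then $\gamma I(G)\ge\vartheta$, so $\gamma>0$.

Suppose $\gamma=\infty$. Since $T_j\ge\sqrt n|\Delta_{j1}|/2$, Lemma 4.2(2) and (4.2) show that the probability of omission is smaller than every power of $k$.

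Suppose $\gamma<\infty$. Fix a finite combination $f=\sum u_lf_l$ with $\operatorname{Var}_Ff=1$, and put $D_f=\int f\,d(F_G-F)$. By Gaussian concentration, $\mathbf u'\mathbf C^\circ\mathbf u$ and $\mathbf u'\widehat{\mathbf C}\mathbf u$ equal $1+o(1)$ w.o.p. The Cauchy–Schwarz inequality and Lemma 4.2(2) give
$$
(1+o(1))T_j\ge\sqrt{n/2}\,\mathbf u'\Delta_j^\circ+(D_f+o(1))\sqrt{2\gamma\log k}.
$$
If $\sqrt\gamma D_f>\sqrt t$, then (4.2) yields
$$
P(j\notin\hat{\mathbf j}_t)\le k^{-(\sqrt\gamma D_f-\sqrt t)^2+o(1)} .
$$

The span of the $f_l$ is dense in the continuous functions on any compact subset of $[0,\infty)$. Indeed, a signed measure that annihilates every $f_l$ has a Stieltjes transform with zeros accumulating at $-1$, so the measure is zero. By (2.3), the supremum of $\sqrt\gamma D_f$ is therefore at least $\sqrt\vartheta$. Multiplying by $k_*$ proves (3.1).

Statements (1) and (2) follow with $t=1$ and $t=2$, because $k$ is of order $n$ and $\sum_n k^{-1}e^{-(\log k)^{3/4}}<\infty$. ∎

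### 4.3. Proof of Theorem 3.3

Regularity places $(H,G)$ in some $\mathcal H_\varrho$. Lemma 4.3 and (3.2) then give $0<\vartheta<\infty$.

*Upper bound.* There is nothing to prove when $\mathcal E=0$. Otherwise take $t=1+\mathcal E$. Then
$$
\sqrt\vartheta-\sqrt t=\frac{\vartheta-1+\beta}{2\sqrt\vartheta}>0,\qquad\beta-(\sqrt\vartheta-\sqrt t)^2=1-t=-\mathcal E .
$$
Theorem 3.1 applies along every sequence in $\mathcal P_n$ and gives the upper bound.

*Lower bound for finitely supported $H$.* First let $\vartheta<1$. Draw a uniform set $S$ of size $s-1$, add a uniform index $j\notin S$, and generate data from $P_{S\cup j}$. Even if $S$ is revealed, the probability of identifying $j$ is at most $(k-s+1)^{-1}\mathbb E_S\max_jL_j$. This tends to zero by Lemma 4.4(1).

Now let $\vartheta\ge1$. Give the true model size $s$ with probability $1/\log k$ and size $s-1$ otherwise, and choose it uniformly given its size. For $|S|=s-1$, the prior odds of $S\cup j$ against $S$ are
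$$
\frac{s}{(k-s+1)(\log k-1)}=k^{\beta-1+o(1)} .
$$
The posterior mode minimizes the Bayes error. Fix $y>1-\beta$. For large $n$, the posterior mode differs from $S$ whenever $\max_jL_j>k^y$. By symmetry among the sets $S$,
$$
\mathrm{Err}_n\ge(1-1/\log k)\,P_S\big(\max_{j\notin S}L_j>k^y\big).
$$
We have $J(1-\beta)=1+\mathcal E$, and $J(1-\beta)<1$ exactly when $(\sqrt\vartheta-1)^2<\beta$. Lemma 4.4(2), with $y\downarrow1-\beta$, gives both lower bounds.

*General $H$.* Choose $\varrho$ so that $H([\tau-\varrho/2,\tau+\varrho/2])\ge4\varrho^2/(c\tau_-^2)$ on $\operatorname{supp}H$. Take a finite $(1/i)$-dense subset of $\operatorname{supp}H$, and let $H_i,G_i$ be the images of $H,G$ under the nearest-point map.

Every chosen point has positive $H_i$-mass, and $(H_i,G_i)\in\mathcal H_\varrho$ once $1/i\le\varrho/2$. By Lemma 4.3, $\gamma I(c,H_i,G_i)\to\vartheta$. For each $i$, choose matrices and profiles supported on the chosen points, with limits $H_i$ and $G_i$. The finite case applies to each such sequence. Letting $i=i_n\to\infty$ sufficiently slowly gives the required $\Sigma_n$ and $G^{(n)}$. ∎

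## 5. Proofs of Lemmas 4.2 and 4.4

### 5.1. An auxiliary lemma

Work in the setting of (4.3). For a coordinate $l$ in block $b$, put $h_l=p\lambda_b/(p_b\lambda)$. These weights are bounded, and $p^{-1}\sum_l h_l\delta_{\tau_l}=G^{(n)}$. Define
$$
\mathbf N=n^{-1}\widetilde{\mathbf E}\operatorname{diag}(h_l)\widetilde{\mathbf E}'.
$$
Let $x_1\ge\dots\ge x_n$ be the eigenvalues of $\mathbf K$. Given $\widetilde{\mathbf E}$, choose $\mathbf V$ uniformly among the orthogonal matrices with $\mathbf V'\mathbf K\mathbf V=\operatorname{diag}(x_i)$. Put $\mathbf B=\mathbf V'\mathbf N\mathbf V$.

An observer who knew $\mathbf O$ could use $\mathbf a_j'\mathbf N\mathbf a_j$ to test variable $j$. The next lemma identifies the part of $\mathbf N$ that can be recovered from $\mathbf K$.

**Lemma 5.1.** $\mathbb E_S\,n^{-1}\sum_i\{B_{ii}-c\,r(x_i)\}^2\to0$.

The averaged form of this statement goes back to Ledoit and Péché (2011). Lin and Pan (2024) prove finer estimates under bulk and edge regularity conditions. As in Cipolloni, Erdős and Schröder (2021), we use a trace with two resolvents, but fixed spectral parameters suffice here.

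*Proof.* Fix $z=x+i\eta$ with $\eta>0$, and put $\mathbf R=(\mathbf K-z)^{-1}$. We first show that
$$
\mathbb E_S\,n^{-1}\operatorname{tr}\mathbf N\mathbf R\to c\int m_\tau(z)\,dG(\tau), \tag{5.1}
$$
$$
\limsup_n\mathbb E_S\,n^{-1}\operatorname{tr}\mathbf R\mathbf N\mathbf R^*\mathbf N\le c^2r(z)^2\frac{\Im m(z)}\eta+C\int|m_\tau(z)|^2dG(\tau). \tag{5.2}
$$

The vectors $\sqrt{p/\lambda}\,\boldsymbol\nu_j$ are independent, centered and uniformly sub-Gaussian. Hence $\|\widetilde{\mathbf E}-\mathbf E\|=O(\sqrt\lambda)=o(\sqrt n)$ in every $L^q$. In proving (5.1) and (5.2), we may therefore replace $\widetilde{\mathbf E}$ by $\mathbf E=(\mathbf e_1,\dots,\mathbf e_p)$.

Put $\Gamma_{ll'}=n^{-1}\mathbf e_l'\mathbf R\mathbf e_{l'}$. The two traces equal $\sum_lh_l\Gamma_{ll}$ and $\sum_{l,l'}h_lh_{l'}|\Gamma_{ll'}|^2$. Let a superscript indicate deleted columns. The Sherman–Morrison formula gives, for $l\ne l'$,
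$$
\Gamma_{ll}=\frac{\mathbf e_l'\mathbf R^{(l)}\mathbf e_l/n}{1+\tau_l\mathbf e_l'\mathbf R^{(l)}\mathbf e_l/n},\qquad
\Gamma_{ll'}=\frac{\mathbf e_l'\mathbf R^{(ll')}\mathbf e_{l'}/n}{(1+\tau_l\mathbf e_l'\mathbf R^{(l)}\mathbf e_l/n)(1+\tau_{l'}\mathbf e_{l'}'\mathbf R^{(ll')}\mathbf e_{l'}/n)} .
$$

Each denominator factor converges in probability to the corresponding $1+\tau m(z)$. Its modulus is at least $\eta/|z|$, because $z$ times the factor has imaginary part at least $\eta$. The variable $n^{-1/2}\mathbf e_l'\mathbf R^{(ll')}\mathbf e_{l'}$ has a bounded fourth moment, and its second absolute moment tends to $\Im m/\eta$. Thus
$$
\Gamma_{ll}-m_{\tau_l}\to0\ \text{ in }L^2,\qquad
n\,\mathbb E|\Gamma_{ll'}|^2-\frac{\Im m/\eta}{|1+\tau_lm|^2|1+\tau_{l'}m|^2}\to0 .
$$
The convergence is uniform, since there are finitely many blocks. Summation proves (5.1) and (5.2).

A residue calculation gives
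$$
\frac\eta\pi\int_{\mathbb R}\operatorname{tr}\mathbf R\mathbf N\mathbf R^*\mathbf N\,dx
=\sum_{i,i'}\frac{4\eta^2B_{ii'}^2}{(x_i-x_{i'})^2+4\eta^2}\ge\sum_iB_{ii}^2 .
$$
For fixed $\eta$, the normalized trace is at most $C_\eta\|\mathbf N\|^2(1+\|\mathbf K\|)^2/(1+x^2)$, so (5.2) may be integrated.

By (A.2) in the Appendix, $|m_\tau(z)|\le C/(1+|z|)$ on $\operatorname{supp}G$. The last term of (5.2) therefore contributes $O(\eta)$. Letting $\eta\downarrow0$ and using Lemma 4.3, we obtain
$$
\limsup_n\mathbb E_S\,n^{-1}\sum_iB_{ii}^2\le c^2\int r^2dF .
$$

By (5.1), the mean of the measure $n^{-1}\sum_i B_{ii}\delta_{x_i}$ converges weakly to $cF_G$. Hence $\mathbb E_S\,n^{-1}\sum_i B_{ii}r(x_i)\to c\int r^2dF$. Also $\mathbb E_S\,n^{-1}\sum_i r(x_i)^2\to\int r^2dF$. Expanding the square finishes the proof. ∎

### 5.2. Proof of Lemma 4.2

Fix $j$, and write $\mathbf a=\mathbf a_j$ and $d_n=(d+1)\log^2n$. Below, $\delta>0$ is a constant that may be decreased from step to step.

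*Step 1: little signal remains after screening.* We claim that w.o.p.
$$
\|\Pi_j\mathbf M\|^2=o(n),\qquad\|\Pi_j\mathbf M\|_F^2\le n^{3/2-\delta}. \tag{5.3}
$$
This is immediate in case (b), and also when $k_*=0$. Otherwise some $\mathcal A_*\in\mathcal L_j$ contains the columns of $\mathbf M_\perp=(\mathbf I-\mathbf a\mathbf a')\mathbf M$.

For $\mathcal A\in\mathcal L_j$ put $\mathbf M_{\mathcal A}=(\mathbf I-\mathbf P_{\mathcal A})\mathbf M_\perp$. When this is nonzero, let $\mathbf u_{\mathcal A}$ be a leading left singular vector. There are at most $k^{2d}$ pairs $\mathcal A,\mathcal B$. By the standard facts of Section 4, w.o.p. they all satisfy
$$
\big|\|\mathbf P_{\mathcal A}\mathbf Z\|_F^2-d\operatorname{tr}\Sigma\big|\le C\sqrt{ndd_n},\qquad
|\langle\mathbf M_{\mathcal A},\mathbf Z\rangle|\le C\sqrt{d_n}\|\mathbf M_{\mathcal A}\|_F,
$$
$$
\|(\mathbf P_{\mathcal A+\mathcal B}-\mathbf P_{\mathcal A})\mathbf Z\|^2\le\operatorname{tr}\Sigma+C\sqrt{nd_n},
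$$
$$
\|\mathbf Y'\mathbf u_{\mathcal A}\|^2\ge\|\mathbf M_{\mathcal A}\|^2+\operatorname{tr}\Sigma-C\sqrt{d_n}\,(\|\mathbf M_{\mathcal A}\|+\sqrt n).
$$

The definition of $\mathcal A_1$ gives
$$
0\le\|\mathbf P_{\mathcal A_1}\mathbf Y\|_F^2-\|\mathbf P_{\mathcal A_*}\mathbf Y\|_F^2
=-\|\mathbf M_{\mathcal A_1}\|_F^2-2\langle\mathbf M_{\mathcal A_1},\mathbf Z\rangle+O(\sqrt{ndd_n}).
$$
Hence $\|\mathbf M_{\mathcal A_1}\|_F^2\le Cd\sqrt n\log n$.

The criterion defining $\mathcal A_2$ has squared value at most $\operatorname{tr}\Sigma+C\sqrt{nd_n}$ at $\mathcal A_*$. Its value at $\mathcal A$ is at least $\|\mathbf Y'\mathbf u_{\mathcal A}\|$, because $\mathbf u_{\mathcal A}$ lies in $\mathcal A+\mathcal A_*$ and is orthogonal to $\mathcal A$. Hence $\|\mathbf M_{\mathcal A_2}\|^2\le C\sqrt{nd_n}$. Since $\Pi_j\mathbf M=\Pi_j\mathbf M_{\mathcal A_1}=\Pi_j\mathbf M_{\mathcal A_2}$, claim (5.3) follows.

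*Step 2: the centering is accurate.* Fix $\rho\in[1,2]$, and put $\psi(q)=1/\{\rho(1+q)\}$. For a matrix $\mathbf W$ with $p$ columns, put $\mathbf R(\mathbf W)=(n^{-1}\mathbf W'\mathbf W+\rho)^{-1}$. Then $\|\mathbf R\|\le1$ and $\|\mathbf W\mathbf R^{1/2}\|\le\sqrt n$. Differentiation gives two bounds, valid for all $\mathbf W$:

- $\|\mathbf R(\mathbf W+\mathbf U)-\mathbf R(\mathbf W)\|\le2\|\mathbf U\|/\sqrt n$.
- If $\|\mathbf A\|\le C$, the first two derivatives of $n^{-1}\operatorname{tr}\mathbf A\mathbf R$ in direction $\mathbf U$ are at most $C\|\mathbf U\|_F/n$ and $C\|\mathbf U\|_F^2/n^2$ in absolute value.

Let $\Pi$ be any fixed possible value of $\Pi_j$, with rank $n_1=n-o(n)$. In an orthonormal basis of its range, $\Pi\mathbf Y$ is $\mathbf W=\mathbf W_0+\mathbf U$. Here $\mathbf W_0$ has $n_1$ independent $N(0,\Sigma)$ rows, and $\mathbf U$ represents $\Pi\mathbf M$. Put
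$$
\bar q=n^{-1}\operatorname{tr}\Sigma\mathbf R,\qquad
\hat m=n_1^{-1}\operatorname{tr}(n^{-1}\mathbf W\mathbf W'+\rho)^{-1}=n_1^{-1}\{\operatorname{tr}\mathbf R+(n_1-p)/\rho\}.
$$

Suppose first that $\mathbf U=0$. The Schur complement gives $\mathbb E\hat m=\mathbb E\psi(q_1)$, where $q_1=n^{-1}\mathbf w_1'\mathbf R^{(1)}\mathbf w_1$ is formed from the first row and the resolvent of the other rows. Since $\mathbb Eq_1=\mathbb E\bar q+O(1/n)$ and $\operatorname{Var}q_1=O(1/n)$, we get $\mathbb E\hat m=\psi(\mathbb E\bar q)+O(1/n)$.

Both expectations are even functions of $\mathbf U$. By the second derivative bound, restoring $\mathbf U$ changes them by $O(\|\mathbf U\|_F^2/n^2)$. Gaussian concentration and a union bound now show that, w.o.p. for all $\Pi$,
$$
|\hat m-\psi(\bar q)|\le C\big(\sqrt{d_n}/n+\|\Pi\mathbf M\|_F^2/n^2\big). \tag{5.4}
$$
At $\Pi=\Pi_j$, this is $O(n^{-1/2-\delta})$ by (5.3).

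*Step 3: comparison with pure noise.* Take $\rho=\rho_l$, and let
$$
\mathbf R=\mathbf R(\Pi_j\mathbf Y),\qquad\mathbf R^\circ=\mathbf R((\mathbf I-\mathbf a\mathbf a')\mathbf Z),\qquad\mathbf g=\mathbf Z'\mathbf a .
$$
The screening uses only $(\mathbf I-\mathbf a\mathbf a')\mathbf Y$. Thus $\mathbf g\sim N(0,\Sigma)$ is independent of $(\mathbf R,\mathbf R^\circ)$. The matrix $\mathbf R-\mathbf R^\circ$ has norm at most one and rank at most $2(d+k_*)\le n^{1-\delta}$.

Write $n^{-1}\mathbf g'\mathbf R\mathbf g=\bar q+\xi$ and $n^{-1}\mathbf g'\mathbf R^\circ\mathbf g=\bar q^\circ+\xi^\circ$, where $\bar q^\circ=n^{-1}\operatorname{tr}\Sigma\mathbf R^\circ$. The rank bound and the Hanson–Wright inequality give, w.o.p.,
$$
|\xi|+|\xi^\circ|\le Cn^{-1/2}\log n,\qquad|\xi-\xi^\circ|\le n^{-1/2-\delta},\qquad|\bar q-\bar q^\circ|\le n^{-\delta}.
$$

The Schur complement gives $\psi(\bar q^\circ+\xi^\circ)=\mathbf a'f_l(\mathbf K^\circ)\mathbf a$. By (5.4) for pure noise and by interlacing, $\psi(\bar q^\circ)=n^{-1}\operatorname{tr}f_l(\mathbf K^\circ)+O(n^{-1/2-\delta})$. Taylor's formula and (5.4) then yield
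$$
\psi(n^{-1}\mathbf g'\mathbf R\mathbf g)-\hat m_{jl}=\Delta_{jl}^\circ+O(n^{-1/2-\delta}). \tag{5.5}
$$
For $j\notin\mathbf j_*$ we have $\mathbf Y'\mathbf a=\mathbf g$, which proves (1). For every $j$ and fixed $l$, these estimates also show that $\psi(n^{-1}\mathbf g'\mathbf R\mathbf g)=m(-\rho)+o(1)$ w.o.p.

*Step 4: the shift.* For a true variable, $\mathbf Y'\mathbf a=\boldsymbol\mu+\mathbf g$, where $\boldsymbol\mu$ is a multiple of $\boldsymbol\theta_j$ and $\boldsymbol\mu'\Sigma^{-1}\boldsymbol\mu=n\kappa_j$.

In an eigenbasis of $\Sigma$, the matrix $\mathbb E\mathbf R(\mathbf W_0)$ is diagonal by sign symmetry. By the Schur complement, its entries equal $[\rho\{1+\tau_im(-\rho)\}]^{-1}+o(1)$, uniformly in $i$. The quadratic form of $\mathbf R(\mathbf W_0)$ at $\boldsymbol\mu/\|\boldsymbol\mu\|$ is within $C\sqrt{d_n/n}$ of its mean, w.o.p. for all $\Pi$. By (5.3), restoring $\mathbf U$ changes it by $o(1)$.

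Finally, $|\boldsymbol\mu'\mathbf R\mathbf g|\le C\sqrt{n\kappa_j}\log n=o(n\kappa_j)$ w.o.p., since $\gamma>0$. Therefore
$$
q_{jl}=n^{-1}\mathbf g'\mathbf R\mathbf g+\kappa_j\Big\{\int\frac{\tau\,dG(\tau)}{\rho(1+\tau m(-\rho))}+o(1)\Big\}.
$$
If $\gamma<\infty$, then $\kappa_j\to0$. The stated expansion follows from (5.5), because $\psi'=-\rho\psi^2$ and $-\tau m^2/(1+\tau m)=m_\tau-m$. If $\gamma=\infty$, the last term is at least $\kappa_j/C$, so it lowers $\psi$ by at least $C^{-1}\min(\kappa_j,1)$. This proves (2). ∎

### 5.3. Proof of Lemma 4.4

*Step 1: conditional structure.* Put $\Xi=\mathbf V'\widetilde{\mathbf E}$, $\mathbf v_j=\mathbf V'\mathbf a_j$ and $x=(x_1,\dots,x_n)$. Both $x$ and $\mathbf B$ are functions of $\Xi$. Under $P_\emptyset$, orthogonal invariance makes $\mathbf V$ Haar distributed and independent of $\Xi$. Changing the signs of rows of $\Xi$ preserves its law and leaves $x$ unchanged.

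Let $\Omega_q$ be the moment generating function of one coordinate of a uniform unit vector in $\mathbb R^q$. Then
$$
\frac{dP_S}{dP_\emptyset}=\prod_{j\in S}\Lambda(\Xi'\mathbf v_j),\qquad
\Lambda(\mathbf g)=\prod_be^{-\lambda_b/2}\,\Omega_{p_b}(\sqrt{\lambda_b}\|\mathbf g_b\|). \tag{5.6}
$$
For standard normal $\mathbf g$, we have $\mathbb E\Lambda(\mathbf g)^2=\prod_b\Omega_{p_b}(\lambda_b)\le\exp\{\sum_b\lambda_b^2/(2p_b)\}\le n^C$.

Let $\mathcal F$ be generated by $x$ and $(\mathbf v_j)_{j\in S}$. Let $\mathcal V$ be the orthogonal complement of these vectors, of dimension $n_1=n-s+1$. By (5.6), under $P_S$ and given $\mathcal F$, the vectors $(\mathbf v_j)_{j\notin S}$ form a uniform orthonormal frame in $\mathcal V$ that is independent of $\Xi$. The pair $(x,\mathbf V)$ determines $\mathbf K$ and is obtained from it by a randomization that does not depend on $S$. Hence
$$
L_j=\int\Lambda(\Xi'\mathbf v_j)\,P_S(d\Xi\mid\mathcal F).
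$$

*Step 2: a quadratic approximation.* Let $z_i$ be the positive zeros of the Bessel function $J_{q/2-1}$. Then $\Omega_q(y)=\prod_i(1+y^2/z_i^2)$, and
$$
\sum z_i^{-2}=\frac1{2q},\qquad\sum z_i^{-4}=\frac1{2q^2(q+2)},\qquad\sum z_i^{-6}\le q^{-5}
$$
(Watson, 1944, Chapter XV). Thus
$$
\log\Omega_q(y)=\frac{y^2}{2q}-\frac{y^4}{4q^2(q+2)}+O(y^6/q^5).
$$

Put $\varepsilon=\lambda/p=O(\sqrt{\log n/n})$. For $j\notin S$, the vector $\mathbf g=\Xi'\mathbf v_j$ is standard normal under $P_S$. Let $\mathcal D_j$ be the event that $|\|\mathbf g_b\|^2-p_b|\le\sqrt n\log n$ for every $b$. It holds w.o.p., and on it
$$
\log\Lambda(\Xi'\mathbf v_j)=\frac{n\varepsilon}2\mathbf v_j'\mathbf B\mathbf v_j-\frac\lambda2-\frac{\varepsilon^2}4\sum_lh_l^2+o(1). \tag{5.7}
$$

For a symmetric matrix $\mathbf A$, let $\bar{\mathbf A}$ be the traceless part of its compression to $\mathcal V$. The compression of $\mathbf B$ is orthogonally similar to $n^{-1}\mathbf E_1\operatorname{diag}(h_l)\mathbf E_1'$, where $\mathbf E_1$ is $n_1\times p$ and standard normal. Its trace has mean $pn_1/n$. Its squared Frobenius norm has mean $n^{-2}\{n_1(n_1+1)\sum h_l^2+n_1p^2\}$. Both have bounded variance, by the Gaussian Poincaré inequality.

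Put $\mathbf D=\operatorname{diag}(c\,r(x_i))$. Let $\mathcal G$ be the event that these two quantities are within $n^{1/4}$ of their means, that $\|\mathbf B\|\le C$, and that
$$
\sum_i(B_{ii}-D_{ii})^2\le\delta_nn .
$$
By Lemma 5.1, $P_S(\mathcal G)\to1$ if $\delta_n\to0$ slowly enough. The event $\mathcal G$ is determined by $\mathcal F$ and $\Xi$. On it, $\|\bar{\mathbf B}\|_F^2=\sum h_l^2+O(s+n^{1/4})$. On $\mathcal G\cap\mathcal D_j$, equation (5.7) therefore becomes
$$
\Lambda(\Xi'\mathbf v_j)=(1+o(1))\Lambda^*(\mathbf v_j),\qquad
\Lambda^*(\mathbf v)=\exp\Big(\frac{n\varepsilon}2\mathbf v'\bar{\mathbf B}\mathbf v-\frac{\varepsilon^2}4\|\bar{\mathbf B}\|_F^2\Big).
$$

Define $L^*(\mathbf v)=\mathbb E_S\{1_{\mathcal G}\Lambda^*(\mathbf v)\mid\mathcal F\}$. Since $s\varepsilon^2\to0$, formula (4.1) holds unchanged on $\mathcal V$ for matrices of bounded norm. In particular, $\mathbb E_S\{1_{\mathcal G}\Lambda^*(\mathbf v_j)^2\}\le n^C$. The Cauchy–Schwarz inequality on $\mathcal D_j^c$ gives
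$$
L_j\ge(1-o(1))L^*(\mathbf v_j)-e_j,\qquad e_j\ge0,\quad\mathbb E_Se_j=O(n^{-D})\ \text{ for every }D. \tag{5.8}
$$

*Step 3: the other true variables reveal little.* Let $\Xi_1,\Xi_2$ be conditionally independent copies of $\Xi$ given $\mathcal F$, with associated matrices $\mathbf B_1,\mathbf B_2$. Let $\mathcal W$ be the event that both matrices have norm at most $C$ and
$$
\Big|\sum_{i\ne i'}(\mathbf B_1)_{ii'}(\mathbf B_2)_{ii'}\Big|>\frac n{\log n}.
$$

Consider first the law in which $(\Xi_1,\mathbf V)$ is drawn from $P_\emptyset$, while $\Xi_2$ is still drawn from the kernel $P_S(\cdot\mid\mathcal F)$. This law is unchanged when the rows of $\Xi_1$ are multiplied by independent random signs. The sum then becomes a quadratic form in those signs. Its matrix has zero diagonal, and its absolute row sums are bounded by the Cauchy–Schwarz inequality. By the Hanson–Wright inequality, $\mathcal W$ has probability at most $2\exp\{-n/(C\log^2n)\}$ under this law.

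The true law has density (5.6) with respect to this one, and the density has second moment at most $n^{Cs}$. Since $\beta<1$,
$$
P_S(\mathcal W)\le2\exp\{Cs\log n-n/(C\log^2n)\}\le e^{-2\sqrt n}
$$
for large $n$.

Also, $n^{-1}\|\bar{\mathbf D}\|_F^2\to c^2I(G)$ in probability. There is consequently an event $\mathcal X\in\mathcal F$, with $P_S(\mathcal X)\to1$, on which
$$
P_S(\mathcal G\mid\mathcal F)\ge\tfrac12,\qquad P_S(\mathcal W\mid\mathcal F)\le e^{-\sqrt n},\qquad
\frac{\varepsilon^2}4\|\bar{\mathbf D}\|_F^2=(\vartheta+o(1))\log k. \tag{5.9}
$$

*Step 4: moments of the likelihood ratio.* Fix any sequence of realizations in $\mathcal X$. Let $\mathbb E_{\mathbf v}$ and $P_{\mathbf v}$ refer to a uniform unit vector in $\mathcal V$. Put
$$
L^\circ(\mathbf v)=\exp\Big(\frac{n\varepsilon}2\mathbf v'\bar{\mathbf D}\mathbf v-\frac{\varepsilon^2}4\|\bar{\mathbf D}\|_F^2\Big),\qquad R=L^*/L^\circ .
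$$
We claim that, for every fixed real $u$,
$$
\mathbb E_{\mathbf v}\{(L^\circ)^uR^i\}\le k^{\vartheta u(u-1)+o(1)}\quad(i=0,1,2),\qquad\text{with equality for }i=0,1. \tag{5.10}
$$

Put $\mathbf U=\bar{\mathbf B}-\bar{\mathbf D}$. Compression changes traces and inner products of bounded matrices by $O(s)=o(n)$. On $\mathcal G$, the diagonal of $\mathbf B-\mathbf D$ has norm $o(\sqrt n)$. Thus $\operatorname{tr}(\mathbf B-\mathbf D)=o(n)$ and $\langle\mathbf U,\bar{\mathbf D}\rangle=o(n)$, and so
$$
R(\mathbf v)=k^{o(1)}\,\mathbb E_S\Big\{1_{\mathcal G}\exp\Big(\frac{n\varepsilon}2\mathbf v'\mathbf U\mathbf v-\frac{\varepsilon^2}4\|\mathbf U\|_F^2\Big)\Bigm|\mathcal F\Big\}.
$$

Apply (4.1) to $u\bar{\mathbf D}$ and to $u\bar{\mathbf D}+\mathbf U$. Together with (5.9), this proves (5.10) for $i=0,1$.

For $i=2$, apply (4.1) to $u\bar{\mathbf D}+\mathbf U_1+\mathbf U_2$. The only additional factor is
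$$
\mathbb E_S\{1_{\mathcal G_1}1_{\mathcal G_2}\exp(\varepsilon^2\langle\mathbf U_1,\mathbf U_2\rangle/2)\mid\mathcal F\}.
$$
On $\mathcal G_1\cap\mathcal G_2$, the inner product is always $O(n)$, and it is $o(n)$ outside $\mathcal W$. The factor is therefore at most $k^{o(1)}+n^Ce^{-\sqrt n}$. This proves (5.10). The sequence of realizations was arbitrary, so the estimates are uniform on $\mathcal X$.

*Step 5: proof of (1).* By (4.1), $\mathbb E_S\{1_{\mathcal X}L^*(\mathbf v_j)\}\to1$. Since $\mathbb E_SL_j=1$, inequality (5.8) implies
$$
\mathbb E_S|L_j-1_{\mathcal X}L^*(\mathbf v_j)|\to0 .
$$
Choose $u\in(1,2)$ with $\vartheta u<1$. Since $R^u\le1+R^2$, estimate (5.10) gives $\mathbb E_{\mathbf v}(L^*)^u\le k^{\vartheta u(u-1)+o(1)}$ on $\mathcal X$. Hence
$$
k^{-1}\mathbb E_S\max_jL_j\le k^{-1}\{k^{1+\vartheta u(u-1)+o(1)}\}^{1/u}+o(1)=k^{(u-1)(\vartheta-1/u)+o(1)}+o(1)\to0 .
$$

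*Step 6: proof of (2).* Fix $\delta>0$, and put $y_1=y+2\delta$ and $\zeta=\log L^\circ/\log k$. The Legendre transform of $u\mapsto\vartheta u(u-1)$ is $J$. By (5.10) and Markov's inequality,
$$
P_{\mathbf v}(\zeta>y_1)+\mathbb E_{\mathbf v}(R^2;\zeta>y_1)\le k^{-J(y_1)+o(1)} .
$$

The Gärtner–Ellis theorem gives a large deviation principle whenever the limiting scaled cumulant function is finite and differentiable everywhere (Dembo and Zeitouni, 1998, Theorem 2.3.6). Apply it at speed $\log k$ to $\zeta$, under the probability measure proportional to $R\,dP_{\mathbf v}$. By (5.10) with $i=1$,
$$
\mathbb E_{\mathbf v}(R;\zeta>y_1)\ge k^{-J(y_1)-o(1)} .
$$
The part where $R<k^{-\delta}$ contributes at most $k^{-\delta-J(y_1)+o(1)}$. By the Cauchy–Schwarz inequality, the set $\{\zeta>y_1,\ R\ge k^{-\delta}\}$ therefore has measure $q\ge k^{-J(y_1)-o(1)}$. On this set, $L^*>k^{y+\delta}$.

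Put $k_1=k-s+1\le n_1$. By Lemma 4.1(2), the set contains some $\mathbf v_j$, $j\notin S$, with conditional probability at least $k_1q/(k_1q+2)$. By (5.8), $\max_je_j\le1$ w.o.p., and then $L_j>k^y$ for that index. Integrating over $\mathcal X$ and taking $\delta$ arbitrarily small proves (2). ∎

## 6. Conclusion and discussion

For normal errors with a well-conditioned covariance matrix, the line $\alpha+c=1$ is not a barrier to selection. In the setting of Theorem 3.3, the spectrum and the signal direction enter the minimax error exponent only through $I(c,H,G)$. The spectral KOO method reaches the resulting boundaries without estimating either of them.

The results have four limitations.

1. The constants are proved only for normal errors, whereas the results of Bai, Fujikoshi and Hu (2018) for strengths bounded away from zero need only four moments.
2. The converse is for orthogonal designs with unknown eigenvectors. A particular correlated design, or structure such as a sparse $\Sigma$, may permit weaker signals.
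3. The necessity of $\kappa_{\rm strong}$ concerns summable error probabilities. If the samples are nested in one array, almost sure consistency may hold below it.
4. We do not treat $k_*$ proportional to $n$. Nor do we have a polynomial-time replacement for Step 1 when $d$ diverges.

## Appendix: Proofs of Lemmas 4.1 and 4.3

*Proof of Lemma 4.1.* Write a standard normal vector as $\mathbf g=\|\mathbf g\|\mathbf v$. Then
$$
\mathbb Ee^{\varepsilon\mathbf g'\mathbf A\mathbf g/2}=\det(\mathbf I-\varepsilon\mathbf A)^{-1/2}=\exp\{\varepsilon^2\|\mathbf A\|_F^2/4+o(1)\}.
$$
Jensen's inequality in $\|\mathbf g\|^2$ gives the upper bound in (4.1).

For the lower bound, note that $a\mapsto\mathbb Ee^{a\mathbf v'\mathbf A\mathbf v}$ is convex with zero derivative at $0$. It is therefore nondecreasing for $a\ge0$. With $\varepsilon_1=\varepsilon/(1+n^{-1/4})$,
$$
\mathbb Ee^{\varepsilon_1\mathbf g'\mathbf A\mathbf g/2}\le\mathbb Ee^{n\varepsilon\mathbf v'\mathbf A\mathbf v/2}+\mathbb E\big(e^{\varepsilon_1\mathbf g'\mathbf A\mathbf g/2};\|\mathbf g\|^2>n+n^{3/4}\big).
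$$
By the Cauchy–Schwarz inequality, the last term is at most $\exp(C\log^4n-\sqrt n/C)$. Also $(\varepsilon^2-\varepsilon_1^2)\|\mathbf A\|_F^2\to0$. This proves (4.1). Markov's inequality with $\varepsilon=y\sqrt{2/n}$ gives (4.2).

For (2), the operator $f\mapsto\mathbb E\{f(\mathbf v_2)\mid\mathbf v_1\}$ is the spherical Radon transform. It annihilates spherical harmonics of odd degree. On those of degree $2i$, its eigenvalue is
$$
(-1)^i\frac{1\cdot3\cdots(2i-1)}{(n-1)(n+1)\cdots(n+2i-3)};
$$
see Klartag and Regev (2011), who use this for a related sampling bound. For $i\ge1$, these eigenvalues have modulus at most $1/(n-1)$. The number $W$ of columns in the set thus satisfies
$$
\operatorname{Var}W\le kq+\frac{k(k-1)q}{n-1}\le2kq .
$$
Now use $P(W>0)\ge(\mathbb EW)^2/\mathbb EW^2$. ∎

*Proof of Lemma 4.3.* For $z\in\mathbb C^+$ put $w=-1/m(z)$. Equation (2.1) and its imaginary part give
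$$
z=w+c\int\tau\,dH+c\int\frac{\tau^2dH}{w-\tau},\qquad c\int\frac{\tau^2dH}{|w-\tau|^2}\le1,\qquad\Im w\ge0. \tag{A.1}
$$
If $w$ were at distance less than $\varrho$ from $\operatorname{supp}H$, the definition of $\mathcal H_\varrho$ would contradict the middle inequality. Hence, for $\tau\in\operatorname{supp}H$,
$$
|w-\tau|\ge\varrho,\qquad|w-z|\le C,\qquad|m_\tau(z)|=\frac1{|w-\tau|}\le\frac C{1+|z|}. \tag{A.2}
$$

For any $z$ in the closed upper half-plane, (A.1) has at most one solution. Indeed, two distinct solutions $w_1,w_2$ would satisfy $c\int\tau^2\{(w_1-\tau)(w_2-\tau)\}^{-1}dH=1$. Therefore
$$
c\int\tau^2\Big|\frac1{w_1-\tau}-\frac1{\overline{w_2}-\tau}\Big|^2dH\le1+1-2=0 .
$$
This forces $w_1=\overline{w_2}$. Both are then real and equal, a contradiction.

Let $z_i\in\mathbb C^+$ converge to $z$, and let $(H_i,G_i)\to(H,G)$ in $\mathcal H_\varrho$. By (A.2), the corresponding $w_i$ are bounded and stay away from $\operatorname{supp}H_i$. Every limit point therefore solves (A.1). By uniqueness, $w$ extends to the real line and is jointly continuous in $(z,H)$.

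It follows that $r(z)=\int|w|^2|w-\tau|^{-2}dG(\tau)$ is jointly continuous in $(z,H,G)$. It is bounded by $(1+\tau_+/\varrho)^2$ and tends to one at infinity, so it is uniformly continuous in $z$. Since $\Im\int m_\tau\,dG=r\,\Im m$, Stieltjes inversion gives $dF_G=r\,dF$.

Finally, along the sequence above, the laws $F_i$ converge weakly to $F$, and the bounded functions $r_i$ converge locally uniformly to $r$. Hence $\int(r_i-1)^2dF_i\to\int(r-1)^2dF$. ∎
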